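# THE COST OF BEHAVIORAL EQUILIBRIA IN MEAN FIELD GAMES: A TIGHT SIMULATION BOUND UNDER LIMITED STORAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite Mean Field Game (MFG), an equilibrium given as a mixture of pure policies can be replaced by one behavioral policy. We determine the cost of this replacement when that policy has limited storage and may call a black-box simulator before each decision. Our games have state space $\mathcal X$, horizon $T$ and transitions independent of the mean field. Their rewards are bounded and depend on $d$ state labels, and their values are Lipschitz in the label distribution.

For $\varepsilon\le c/(K\log T)$, we construct monotone games in which the uniform mixture of $K$ constant policies is an exact equilibrium. Any behavioral architecture that reaches exploitability $\varepsilon T$ in all of them needs either $|\mathcal X|/\mathrm{poly}(T/\varepsilon)$ bits or a budget of $\Omega(KT^3/\varepsilon^2)$ simulator calls per decision. The second bound is tight up to a constant: given the $K$ pure policies, $O(KT^3/\varepsilon^2)$ calls and $O(dT\log(KT/\varepsilon))$ further bits always suffice. Without the label and Lipschitz restrictions, and assuming one-way functions, all polynomial-size behavioral circuits can fail already for $K=2$.

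## 1 INTRODUCTION

**Background.** A population can randomize in two ways. Under a *mixed strategy*, each agent draws a pure policy once and keeps it. Under a *behavioral policy*, each agent draws a new action at every step, using only the time and its current state. Anonymous (2027) proves that the two descriptions give the same mean fields and the same equilibria.

That paper also argues that mixtures are cheaper to store. With tables, $K$ pure policies and action set $\mathcal U$, the saving is a factor of about $|\mathcal U|/K$ (its Section 5.3). It suggests a larger saving for neural policies, but proves no lower bound.

Such a bound faces two obstacles. A behavioral policy need not imitate the mixture, since any approximate equilibrium will do. It can also trade storage for planning, by simulating the future before it acts.

**Research Questions.**

- **RQ1: Separation.** Can a game have a very simple mixed equilibrium while all of its approximate behavioral equilibria are expensive?
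- **RQ2: Worst-Case Cost.** How much planning makes up for limited storage?

**Contributions.** The first two results concern games with mean-field-independent transitions, labeled rewards and Lipschitz values (Assumption 1).

1. **Lower Bound:** For $\varepsilon\le10^{-6}/(K\ln T)$, exploitability $\varepsilon T$ can require either $|\mathcal X|/\mathrm{poly}(T/\varepsilon)$ bits or $\Omega(KT^3/\varepsilon^2)$ calls per decision. This holds for arbitrary adaptive search and arbitrary training (Theorem 1).
2. **Matching Upper Bound:** A rollout policy attains this number of calls, storing only one number per label and time beyond the pure policies (Theorem 2).
3. **Unrestricted Congestion:** If one-way functions exist, a monotone game with exponentially many congested locations defeats every polynomial-size behavioral circuit (Proposition 1).

## 2 Related Work

**Mixed and Behavioral Strategies.** The equivalence goes back to Kuhn (1953) and, for state marginals of MDPs, to Derman & Strauch (1966). The closest quantitative result we know is by Main & Randour (2022). They show that converting between types of randomized finite-memory strategies can require exponentially many memory states when the law of the whole play must be preserved. We preserve only approximate equilibrium, and we measure storage and simulation.

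**Distillation and Hidden States.** Laurière et al. (2022) distill the average policy of fictitious play into one network. Theorem 1 limits every method with such an output. Hiding a latent state behind random observations is standard in block MDPs (Du et al., 2019), and Viano et al. (2026) use a hard decoder to force large policy classes in imitation learning. The case of Theorem 1 without simulator calls is a bound of this familiar kind. The new content is the sharp cost of planning around the decoder.

**Policy Switching.** Following whichever base policy has the highest value is at least as good as following the best single one (Chang et al., 2004). Hussing et al. (2024) give an approximate version. Matching features by adjusting a scalar reward is the idea of apprenticeship learning (Abbeel & Ng, 2004), which returns a mixture. Theorem 2 joins these ideas through a fixed point and returns one Markov policy.

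**Lower Bound Techniques.** We handle trained weights by the multi-instance argument of Impagliazzo & Kabanets (2010) and Chung et al. (2020). Concealing a small gap in a random walk recalls Dekel et al. (2014). Our information bound adapts the electrical-network view of reconstruction on trees (Evans et al., 2000) to a tree grown adaptively. Budinich & Fortnow (2011) previously related one-way functions to the randomness used in equilibrium.

## 3 Mean Field Games: From Equivalence to Cost

*Notation: $[K]=\{1,\dots,K\}$, $\operatorname{clip}$ is projection onto $[-1,1]$, and $\ell\mu$ is the image of a measure $\mu$ under a map $\ell$. Proofs are in the Appendix.*

### 3.1 Games and Architectures

The states $\mathcal X$ and actions $\mathcal U$ are finite, and the times are $0,\dots,T-1$. A behavioral policy $\pi_t(u\mid x)$ induces state laws $\mu^\pi_t$. Its value against a flow $\mu$ and its exploitability are

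$$J(\pi,\mu)=\sum_t\langle\mu_t^\pi,r_t(\cdot,\mu_t)\rangle,\qquad \mathcal E(\pi)=\max_{\hat\pi}J(\hat\pi,\mu^\pi)-J(\pi,\mu^\pi).$$

For a mixed strategy $\sigma$, we obtain $\mu^\sigma$ and $J(\sigma,\mu)$ by averaging over its pure policies, and define $\mathcal E(\sigma)$ by the same formula. An equilibrium has exploitability zero. The game is *monotone* if $\langle\mu-\mu',r_t(\cdot,\mu)-r_t(\cdot,\mu')\rangle\le0$ for all $t,\mu,\mu'$.

**Assumption 1.**

- (a) The kernel $p_t(\cdot\mid x,u)$ does not depend on the mean field.
- (b) There is a label map $\ell:\mathcal X\to[d]$ with $r_t(x,\mu)=\bar r_t(\ell(x),\ell\mu)\in[-1,1]$.
- (c) For all policies $\pi$ and flows $\mu,\mu'$,
$$|J(\pi,\mu)-J(\pi,\mu')|\le D(\mu,\mu'):=\sum_t\|\ell\mu_t-\ell\mu'_t\|_1 .$$

Condition (c) holds whenever the $\bar r_t$ are 1-Lipschitz in the label distribution, but it is weaker. Lipschitz continuity of values is also the property used in Appendix A.7 of Anonymous (2027).

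**Definition 1.** An *$(S,Q)$-architecture* is a randomized algorithm $A$ whose inputs are weights $w\in\{0,1\}^S$, a time and a state. It makes at most $Q$ adaptive simulator calls and outputs an action. A call names any triple $(t,x,u)$ and returns an independent sample of $p_t(\cdot\mid x,u)$. Nothing is carried between decisions, so $A$ and $w$ define a behavioral policy $\pi^{A,w}$.

Computation is unlimited, and the weights may depend arbitrarily on the game. An ordinary policy network has $Q=0$, while tree search guided by a network has $Q>0$.

### 3.2 Matching Bounds

**Theorem 1 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $T\ge12$, $S\ge1$ and $0<\varepsilon\le10^{-6}/(K\ln T)$. There is a finite family of monotone games satisfying Assumption 1 and differing only in their kernels. They have $K$ actions, $d\le(T/\varepsilon)^C$ labels and $|\mathcal X|\le S\,(T/\varepsilon)^C$ states, and:*

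1. *In every member, the uniform mixture $\sigma^*$ of the $K$ constant policies is an equilibrium.*
2. *For every $(S,Q)$-architecture $A$ with $Q\le10^{-14}KT^3/\varepsilon^2$, some member has $\mathcal E(\pi^{A,w})>\varepsilon T$ for all $w$.*

Here $|\mathcal U|=K$, so counting table entries predicts no saving. Yet $\sigma^*$ takes $O(K\log K)$ bits and no simulation, however large $S$ is.

**Theorem 2 (Upper bound).** *Fix $\mathcal X,\mathcal U,T,\ell$, pure policies $\pi^1,\dots,\pi^K$ with $K\geq 2$, and $\varepsilon\in(0,1)$. There is an architecture $A$, using these policies and $\ell$ as subroutines, with*

$$S=O\big(dT\log(KT/\varepsilon)\big),\qquad Q=O(KT^3/\varepsilon^2).$$

*For every game satisfying Assumption 1 with these data and every mixture $\sigma$ of $\pi^1,\dots,\pi^K$, some $w$ gives $\mathcal E(\pi^{A,w})\le\mathcal E(\sigma)+\varepsilon T$.*

Thus, in the range of Theorem 1, the worst-case budget is $\Theta(KT^3/\varepsilon^2)$ whenever

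$$\mathrm{poly}(T/\varepsilon)\le S\le|\mathcal X|/\mathrm{poly}(T/\varepsilon).$$

Across this whole range, extra storage saves at most a constant factor in simulation.

### 3.3 Insufficiency of Polynomial-Size Policies

With exponentially many labels and no Lipschitz restriction, even the simulator's code may not help.

**Proposition 1.** *Assume one-way functions secure against polynomial-size circuits exist. There are monotone games indexed by $n$, with two actions, $T=4$, rewards in $[-1,0]$ and a polynomial-time simulator, such that:*

1. *The uniform mixture of the two constant policies is an equilibrium.*
2. *Every family of behavioral policies sampled by polynomial-size circuits has exploitability at least $1/2-o(1)$.*

## 4 The Hard Games

An agent follows a hidden random walk in one of $K$ hidden lanes. Changing lanes pushes the walk slightly in a costly direction. A constant policy never pays this cost, whereas a behavioral policy must rediscover its lane at every step.

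A behavioral policy could avoid that task by sending everyone to one lane, or by choosing the lane as a function of the position. Rare audits prevent both, by charging for congestion in each triple of time, position and lane.

### 4.1 Construction

It suffices to treat $Q=\lfloor10^{-14}KT^3/\varepsilon^2\rfloor$. Set

$$H=\Big\lfloor\frac{T-1}3\Big\rfloor,\quad h=\frac1{2H(1+\ln H)},\quad m=\Big\lceil\frac{H^2}{2000\varepsilon}\Big\rceil,\quad s=\frac m{10\sqrt H},\quad \delta=\frac1{100(Q+H^2)}.$$

Let $\varphi(a)\propto e^{-a^2/2s^2}$ be the discrete Gaussian on $\mathbb Z$. A *noise* $\xi$ is a sample of $\varphi$, replaced by zero if its absolute value exceeds $R=\lceil s/\sqrt\delta\rceil$.

**Latent dynamics.** The set $\mathcal L$ of latent values consists of *active pairs* $(z,k)$, *audit tickets* $[t,z,k]$ and *final tickets* $[z]$. Here $k\in[K]$, $2\le t\le H+1$, and $z$ is an integer with $|z|\le2m+H(R+H)$. Positions are projected onto this range, which never affects a reachable value.

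- At time $0$, action $u$ leads to $(z_1,u)$, with $z_1$ uniform on $\{-m,\dots,m\}$.
- At time $1\le t\le H$, action $u$ at $(z,k)$ gives the position
$$z'=z+\xi+H\,\mathbf 1_{\{u\ne k\}}.$$
An independent coin triggers an audit with probability $h$, and the next value is then $[t+1,z',u]$. Otherwise it is $(z',u)$ if $t<H$, and $[z']$ if $t=H$.
- In all other cases the latent value is unchanged.

**States.** Let $B=400(S+H)(2Q+1)^2$, and let $\mathcal Y$ be a set of $|\mathcal L|B$ *names*. The state space is the disjoint union of a start state, $\mathcal Y$ and $\mathcal L$. A member of the family is specified by bijections

$$\iota_t:\mathcal L\times[B]\to\mathcal Y,\qquad 1\le t\le2H.$$

At these times the state is $\iota_t(\text{latent value},b)$, where each transition draws a fresh uniform *salt* $b\in[B]$. From time $2H+1$ on, the state is the latent value itself. A state of the wrong kind for its time stays put.

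**Rewards.** Let $\lambda^\pi$ be the law of the ticket eventually held under $\pi$. Write $\lambda^*$ for this law under $\sigma^*$; it does not depend on $\iota$. Put $f(z)=\operatorname{clip}(z/4m)$, and define

$$r([z],\mu)=-f(z),\qquad r(x,\mu)=-\operatorname{clip}\Big(\frac mh\big(\mu(x)-\lambda^*(x)\big)\Big)\ \text{ for audit tickets }x.$$

All other states have reward zero and share one label. Each ticket has its own label. Since $K\le1/\varepsilon$, the size bounds of Theorem 1 hold.

### 4.2 Why Agents Must Recover Their Lane

**Lemma 1.** *Every member is monotone, satisfies Assumption 1, and has $\sigma^*$ as an equilibrium. Moreover, $\lambda^\pi(x)\le h/m$ for every policy $\pi$ and audit ticket $x$.*

Let $\nu_t^*$ be the law of the position and lane at time $t$ under $\sigma^*$, with audits suppressed. The lane is uniform and independent of the position. Define the *recall* $\rho_t(\pi)$ as the probability that $\pi_t$ outputs $k$ at the state $\iota_t((z,k),b)$, where $(z,k)\sim\nu_t^*$ and $b$ is uniform. Let $I=\{2,\dots,\lfloor H/2\rfloor+1\}$.

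**Lemma 2.** *If $\mathcal E(\pi)\le\varepsilon T$, then $\rho_t(\pi)>3/4$ for some $t\in I$.*

We bound recall through a *tree experiment*. Its root has time $t\in I$ and latent value $(z,k)$. A player knows $t$ and $z$, while $k$ is uniform and hidden. Each call selects an existing node of time at most $2H$ and an action, and creates a child by the latent dynamics, without projection. The player sees a node's latent value only if its time is $2H+1$.

**Lemma 3.** *With $Q$ calls, the player guesses $k$ with probability at most $0.55$.*

**Lemma 4.** *For every $(S,Q)$-architecture $A$, there are bijections $\iota$ such that $\rho_t(\pi^{A,w})\le3/4$ for all $w$ and all $t\in I$.*

Lemmas 1, 2 and 4 together prove Theorem 1.

## 5 An Optimal Rollout Policy

The weights in Theorem 2 encode an artificial reward $\theta\in[-1,1]^{T\times d}$. At $(t,x)$, the policy $\pi^\theta$ acts as follows.

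1. Treat the pure policies as bandit arms. A pull of arm $j$ simulates $\pi^j$ from $(t,x)$ to the horizon. At each visited pair $(t',x')$, it draws a sign in $\{-1,1\}$ with mean $\theta_{t'}(\ell(x'))$. The pull returns the sum of these signs.
2. Run the bandit algorithm MOSS for $n=\lceil K(600T/\varepsilon)^2\rceil$ pulls, with returns rescaled from $[-T,T]$ to $[0,1]$.
3. Let $j$ be the arm pulled in a uniformly random round, and play $\pi_t^j(x)$.

This uses at most $nT$ calls. The policy never estimates visitation probabilities. A fixed point for $\theta$ makes the population match the label flow of the mixture.

## 6 Discussion and Conclusion

An agent under a mixed strategy remembers $\log_2K$ bits: the index of its pure policy. In the model and range above, doing without those bits costs $\Theta(KT^3/\varepsilon^2)$ simulator calls per decision in the worst case. The advantage of mixtures is therefore much larger than table sizes suggest, although it stays polynomial when there are polynomially many labels.

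Three limits remain. The hard games have Lipschitz values, but their individual audit rewards have large Lipschitz constants, so we do not claim the same lower bound for 1-Lipschitz rewards. Theorem 2 proves that good weights exist and gives no training algorithm. Finally, all bounds concern mean field exploitability with mean-field-independent transitions.

## REFERENCES

P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

Anonymous. Pure, mixed and behavioral strategy learning in mean field games. ICLR submission, 2027.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

M. Budinich and L. Fortnow. Repeated matching pennies with limited randomness. arXiv:1102.1096, 2011.

C. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. *NeurIPS*, 2020.

H. S. Chang, R. Givan and E. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 2004.

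K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.

S. Du et al. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

M. Hussing, M. Kearns, A. Roth, S. Sengupta and J. Sorrell. Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739, 2024.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.

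H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

M. Laurière et al. Scalable deep reinforcement learning algorithms for mean field games. *ICML*, 2022.

J. Main and M. Randour. Different strokes in randomised strategies: Revisiting Kuhn's theorem under finite-memory assumptions. arXiv:2201.10825, 2022.

L. Viano et al. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

## A Appendix: Detailed Proofs

### A.1 Preliminaries

Put $\eta=H/s$. The parameter choices give

$$\frac T4\le H\le\frac T3,\qquad |I|\ge\frac H3,\qquad H\le m\le\frac{H^2}{1000\varepsilon},\qquad (1-h)^H\ge\frac12,$$

$$\eta\le\frac{2\cdot10^4\,\varepsilon}{\sqrt H},\qquad Q\le\frac{10^{-12}KH^3}{\varepsilon^2}.\tag{1}$$

The law $\varphi$ has mean zero and variance at most $s^2$ (Canonne et al., 2020). By Chebyshev's inequality, a noise is within total variation $\delta$ of $\varphi$. Likewise, a sum $W_n$ of $n\le H$ independent noises satisfies

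$$\mathbb P(|W_n|>m)\le1/100.\tag{2}$$

For a policy $\pi$, let $(z_t,k_t)_{1\le t\le H+1}$ be the positions and lanes when audits are suppressed, and let $\nu_t$ be the law of $(z_t,k_t)$. The audit coins are independent, so

$$\lambda^\pi([t,z,k])=h(1-h)^{t-2}\nu_t(z,k),\qquad \lambda^\pi([z])=(1-h)^H\,\mathbb P(z_{H+1}=z).\tag{3}$$

Let $\chi_j=\mathbf 1_{\{u_j\ne k_j\}}$. For bounded $\psi:\mathbb Z\to\mathbb R$, put $\psi_n(z)=\mathbb E\psi(z+W_n)$. Given $z_j$ and $\chi_j$, the mean of $\psi_{t-j-1}(z_{j+1})$ is $\psi_{t-j}(z_j+H\chi_j)$. Telescoping gives

$$\mathbb E\psi(z_t)-\mathbb E\psi_{t-1}(z_1)=\sum_{j=1}^{t-1}\mathbb E\Big[\chi_j\big(\psi_{t-j}(z_j+H)-\psi_{t-j}(z_j)\big)\Big].\tag{4}$$

### A.2 Proof of the Game's Properties (Lemma 1)

**Step 1: Shifting a sum of noises.** For $1\le n\le H$, write $H=g_1+\dots+g_n$ with integers $0\le g_i\le2H/n$. The KL divergence between $\varphi^{\otimes n}$ and its translate by $g$ is $\|g\|_2^2/2s^2\le\eta^2/n$. Pinsker's inequality and the truncation bound give

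$$\tau_n:=\mathrm{TV}(W_n+H,W_n)\le\eta/\sqrt{2n}+2n\delta.$$

Hence $\sum_{n\le H}\tau_n\le\eta\sqrt{2H}+2H^2\delta<1/2$.

**Step 2: No policy concentrates the position.** Let $M=\max_{t,z}\mathbb P(z_t=z)$, and apply (4) with $\psi=\mathbf 1_{\{z\}}$. We have $\mathbb E\psi_{t-1}(z_1)\le1/(2m)$. The $j$-th summand is at most

$$M\sum_y\big(\psi_{t-j}(y+H)-\psi_{t-j}(y)\big)^+=M\tau_{t-j}.$$

Thus $M\le1/(2m)+M/2$, so $M\le1/m$. By (3), each audit ticket has probability at most $h/m$.

**Step 3: The remaining claims.** Parts (a) and (b) of Assumption 1 hold by construction. Only audit rewards depend on the mean field. Each is $(m/h)$-Lipschitz in its own coordinate and is collected with probability at most $h/m$ at each time. This proves (c).

Each $r(x,\mu)$ is a nonincreasing function of $\mu(x)$ alone, so the game is monotone.

Against $\mu^{\sigma^*}$, holders of audit tickets receive zero. A best response therefore minimizes $\mathbb Ef(z_{H+1})$. Since $f$ is nondecreasing, (4) shows that every constant policy does so. ∎

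### A.3 Proof that Equilibrium Requires Recall (Lemma 2)

Suppose that $\mathcal E(\pi)\le\varepsilon T$ and that $\rho_t(\pi)\le3/4$ for all $t\in I$.

**Step 1: Deviating to $\sigma^*$.** By Lemma 1, clipping does not affect the audit rewards under $\mu^\pi$. Hence

$$\mathcal E(\pi)\ge J(\sigma^*,\mu^\pi)-J(\pi,\mu^\pi)=(T-1-2H)(F_1+F_2),$$

where

$$F_1=(1-h)^H\big(\mathbb Ef(z_{H+1})-\mathbb Ef_H(z_1)\big),\qquad F_2=\frac mh\sum_{x\text{ audit}}\big(\lambda^\pi(x)-\lambda^*(x)\big)^2.$$

Both terms are nonnegative, the first by (4). Since $T-1-2H\ge T/4$, both are at most $4\varepsilon$. By (3), the bound on $F_2$ gives

$$\sum_{t\in I}\|\nu_t-\nu_t^*\|_2^2\le\frac{16\varepsilon}{hm}.\tag{5}$$

**Step 2: The policy switches often.** For $|z|\le2m$, let $a_t(z,k)$ be the probability, over the salt and the action, that $\pi_t$ does not output $k$ at latent value $(z,k)$. Set $a_t=0$ elsewhere. Salts are fresh and $\pi$ is Markov, so

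$$\langle a_t,\nu_t\rangle=\mathbb E\big[\chi_t\mathbf 1_{\{|z_t|\le2m\}}\big].$$

The recall hypothesis and (2) give $\langle a_t,\nu_t^*\rangle\ge0.24$. Also $\|a_t\|_2^2\le5mK$. By Cauchy–Schwarz, (5) and $1+\ln H\le\ln T$,

$$\sum_{t\in I}|\langle a_t,\nu_t-\nu_t^*\rangle|\le\sqrt{80K\varepsilon|I|/h}\le|I|\sqrt{480K\varepsilon\ln T}\le0.03\,|I|.$$

Therefore $\sum_{t\in I}\langle a_t,\nu_t\rangle\ge|I|/5\ge H/15$.

**Step 3: The switches cost too much.** The function $f$ is nondecreasing and has slope $1/(4m)$ on $[-4m,4m]$. For $|z|\le2m$ and $n\le H$, (2) therefore yields

$$f_n(z+H)-f_n(z)\ge0.99\,\frac H{4m}\ge\frac H{5m}.$$

All other contributions to (4) are nonnegative. Hence

$$F_1\ge\frac12\cdot\frac H{15}\cdot\frac H{5m}=\frac{H^2}{150m}>4\varepsilon,$$

contradicting Step 1. ∎

### A.4 Proof of the Tree Bound (Lemma 3)

We may assume that the player is deterministic. Replace every noise by an untruncated sample of $\varphi$. This changes the success probability by at most $Q\delta\le0.01$.

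Identify each call with the edge it creates, and give it its own independent noise and audit coin. The *transcript* $\omega$ is the sequence of tickets seen. It determines the tree and all actions.

Each ticket seen has an *issuing path*, running from the root to the edge that created the ticket. Let $\mathcal G(\omega)$ be the set of distinct issuing paths, and let $\mathcal G_k(\omega)$ contain those whose first action is $k$. Their lengths lie between $1$ and $H$.

The hidden lane affects only the shifts on edges leaving the root. All other shifts are determined by the player's own actions. Consider three transcript laws, in which root edges with action $k$ have shift $0$, $H$ and $2H$ respectively, while all other root edges have shift $H$. Call them $P_k$, $P_0$ and $P_k'$. Then $P_k$ is the true law when the lane is $k$, and $P_0$ does not depend on $k$.

**Step 1: Spreading a shift along the tree.** Fix $\omega$ and $k$. We construct an integer vector $g$ on the edges whose sum is $H$ along each path of $\mathcal G_k$ and $0$ along every other path of $\mathcal G$, with

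$$\|g\|_2^2\le2H^2\sum_{\Gamma\in\mathcal G_k}\frac1{|\Gamma|}.\tag{6}$$

For $\Gamma\in\mathcal G_k$ and a node $v$, let $n_\Gamma(v)$ count the edges of $\Gamma$ on the path from the root to $v$. Set

$$\gamma_\Gamma(v)=\lfloor Hn_\Gamma(v)/|\Gamma|\rfloor,\qquad \gamma=\max_{\Gamma\in\mathcal G_k}\gamma_\Gamma,$$

with $\gamma=0$ if $\mathcal G_k$ is empty. Let $g_e$ be the increment of $\gamma$ along $e$.

The function $\gamma$ is $0$ at the root and $H$ at the end of each path in $\mathcal G_k$. It vanishes along the other issuing paths, because they begin with different edges. This gives the required sums.

The increments of $\gamma_\Gamma$ are nonnegative, total $H$, and are each at most $2H/|\Gamma|$. Their squares thus sum to at most $2H^2/|\Gamma|$. On every edge, $g_e$ lies between zero and the largest increment of any $\gamma_\Gamma$. This proves (6).

**Step 2: Comparing likelihoods.** Suppose $P_0(\omega)>0$. The transcript equals $\omega$ exactly when two conditions hold in the tree determined by $\omega$:

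- the coins produce the recorded ticket types and audit times;
- the noises have prescribed sums along the issuing paths.

The first condition has the same probability $c_\omega$ under all three laws. Let $\Xi\subseteq\mathbb Z^Q$ be the set of noise vectors satisfying the second under $P_0$. The corresponding sets under $P_k$ and $P_k'$ are $\Xi+g$ and $\Xi-g$.

For $\Phi=\varphi^{\otimes Q}$, we have $\Phi(\xi+g)\Phi(\xi-g)=\Phi(\xi)^2e^{-\|g\|_2^2/s^2}$. By Cauchy–Schwarz,

$$P_k(\omega)P_k'(\omega)\ge c_\omega^2\Big(\sum_{\xi\in\Xi}\sqrt{\Phi(\xi+g)\Phi(\xi-g)}\Big)^2=P_0(\omega)^2e^{-\|g\|_2^2/s^2}.$$

This holds separately for each transcript, so $g$ may depend on all of $\omega$. Take logarithms, average under $P_0$, and discard the nonnegative term $\mathrm{KL}(P_0\|P_k')$. Summing over $k$ and using (6) gives

$$\sum_k\mathrm{KL}(P_0\|P_k)\le2\eta^2\,\mathbb E_0\sum_{\Gamma\in\mathcal G}\frac1{|\Gamma|}.\tag{7}$$

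**Step 3: Short paths are rare.** Call the reading of a ticket *fresh* if its ancestor at time $H+1$ is not an ancestor of an earlier reading. Only fresh readings add paths to $\mathcal G$. Different fresh readings use disjoint sets of $H$ edges between times $H+1$ and $2H+1$. There are therefore at most $Q/H$ of them.

Expose coins only when a ticket is read, proceeding from the root until the first audit. Given the past, the unexposed coins remain independent with audit probability $h$. A fresh reading adds an audit path of length $j$ only if its $j$-th coin was unexposed and triggers an audit. This has conditional probability at most $h$.

A final ticket has an issuing path of length $H+1-t\ge H/2$. Each fresh reading thus adds, in conditional expectation, at most

$$h\sum_{j=1}^H\frac1j+\frac2H\le\frac3H$$

to the sum over $\mathcal G$. The right side of (7) is consequently at most $6\eta^2Q/H^2$.

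**Step 4: Guessing.** By Pinsker's inequality, Jensen's inequality and (1),

$$\frac1K\sum_kP_k(\text{guess}=k)\le\frac1K+\sqrt{\frac{3\eta^2Q}{KH^2}}\le\frac12+\sqrt{0.0012}<0.54.$$

Adding the truncation error proves the lemma. ∎

### A.5 Proof that Weights Do Not Help (Lemma 4)

Choose the bijections independently and uniformly. Fix $w$ and $t\in I$, and write $\rho=\rho_t(\pi^{A,w})$, a function of $\iota$. Let $n=4(S+H)$. Then $\mathbb E_\iota\rho^n$ is the probability that $A$ passes $n$ recall tests that share $\iota$ and are otherwise independent.

**Step 1: Sampling the bijections on demand.** Keep a table of the assignments made so far. There are two kinds of operation.

- To name a latent value, draw a uniform salt. If the resulting pair is unassigned at that time, give it a uniform unused name.
- When $A$ calls an unassigned name, draw uniform pairs from $\mathcal L\times[B]$ until an unassigned pair appears, and assign it.

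This generates the correct law. Say that a *collision* occurs if the first salt drawn in an operation already appears in the table.

A test involves at most $2Q+1$ operations, so the table never exceeds $n(2Q+1)$ entries. Given all earlier tests, the probability of a collision in the current one is at most $n(2Q+1)^2/B=0.01$.

**Step 2: Reduction to the tree experiment.** Condition on the earlier tests and their table. The new challenge $(z,k)\sim\nu_t^*$ is independent of them. Until a collision, every name handed out is uniform among the unused names, whatever its latent value.

A player of the tree experiment who holds the old table can therefore imitate the test. The player gives uniform unused names to the root and its hidden descendants, and forwards calls on these names to the tree. All other calls are simulated privately, using the operations above and the known latent dynamics.

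Using the same draws, the imitation and the real test agree until the first collision. Projection of positions never occurs below the root, since the root is reachable. By Lemma 3, the conditional success probability is at most $0.55+0.01<0.6$.

**Step 3: Union bound.** It follows that $\mathbb E_\iota\rho^n\le0.6^n$. Markov's inequality gives

$$\mathbb P_\iota(\rho>3/4)\le0.8^n<2^{-(S+H)}.$$

There are at most $2^SH$ pairs $(w,t)$, so some $\iota$ works for all of them. ∎

### A.6 Proof of the Upper Bound (Theorem 2)

We use the following result of Audibert & Bubeck (2009). For $K$ arms with i.i.d. rewards in $[0,1]$ and $n\ge K$ rounds, the expected sum of the suboptimality gaps of the arms pulled by MOSS is at most $49\sqrt{Kn}$.

**Step 1: Every artificial reward is nearly matched.** Fix $\theta$. Let $V_t^j(x)$ be the expected artificial return of $\pi^j$ from $(t,x)$. Put $V_t=\max_jV_t^j$ and $V_T=0$. The index $j$ selected at $(t,x)$ satisfies

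$$\mathbb EV_t^j(x)\ge V_t(x)-98T\sqrt{K/n}\ge V_t(x)-\varepsilon/6.$$

Since $V_{t+1}\ge V_{t+1}^j$, a trajectory of $\pi^\theta$ also satisfies

$$\mathbb E\big[\theta_t(\ell(x_t))+V_{t+1}(x_{t+1})\mid x_t,j\big]\ge V_t^j(x_t).$$

Summing over time, the artificial return of $\pi^\theta$ is at least $\mathbb EV_0(x_0)-\varepsilon T/6$. That of $\sigma$ is at most $\mathbb EV_0(x_0)$. With $v(\theta)=(\ell\mu_t^\sigma-\ell\mu_t^{\pi^\theta})_t$, this says

$$\langle\theta,v(\theta)\rangle\le\varepsilon T/6.\tag{8}$$

**Step 2: A fixed point.** The action probabilities of $\pi^\theta$ are polynomials in $\theta$, so $v$ is continuous. By Brouwer's theorem, some $\theta$ satisfies $\theta=\operatorname{clip}(\theta+v(\theta))$ coordinatewise. Wherever $v(\theta)$ is nonzero, $\theta$ equals its sign. Hence (8) gives

$$D(\mu^\sigma,\mu^{\pi^\theta})=\|v(\theta)\|_1\le\varepsilon T/6.$$

**Step 3: Finite precision.** Round each coordinate of $\theta$ to within $\beta=\varepsilon/(6nT^2)$, and call the resulting policy $\pi$. The rounded vector takes $O(dT\log(KT/\varepsilon))$ bits.

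An episode draws at most $nT^2$ signs, and rounding changes the law of each by at most $\beta/2$ in total variation. By coupling, each state law changes by at most $nT^2\beta=\varepsilon/6$ in $\ell_1$. Thus $D:=D(\mu^\sigma,\mu^\pi)\le\varepsilon T/3$.

**Step 4: Exploitability.** Assumption 1(b) gives $|J(\pi,\mu^\sigma)-J(\sigma,\mu^\sigma)|\le D$. Applying Assumption 1(c) twice,

$$\mathcal E(\pi)\le\max_{\hat\pi}J(\hat\pi,\mu^\sigma)-J(\pi,\mu^\sigma)+2D\le\mathcal E(\sigma)+3D\le\mathcal E(\sigma)+\varepsilon T.\qquad∎$$

### A.7 Proof of Proposition 1

The assumption yields a polynomial-time generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits (Håstad et al., 1999).

**Step 1: The game.** The first action $b\in\{0,1\}$ becomes the state at time $1$. Whatever the next action, the state at time $2$ is a pair $(y_0,y_1)$, where $y_b$ is uniform on $\{0,1\}^{3n}$ and $y_{1-b}$ is an independent output of $G$. Action $u$ then leads to the state $y_u$.

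The rewards are $-\mu_1(b)$ at time $1$, $-\min\{1,2^{2n}\mu_3(y)\}$ at time $3$, and zero otherwise. They are monotone. Under the uniform mixture of the constant policies, $\mu_1$ and $\mu_3$ are uniform. All policies then have the same value, so the mixture is an equilibrium.

**Step 2: Small circuits are exploitable.** Suppose a polynomial-size policy takes its less likely first action with probability $1/2-a$. The two laws of $(y_0,y_1)$ given $b$ are both indistinguishable from uniform. The policy's action probabilities under them therefore differ by $o(1)$, and $\mathbb P(u\ne b)\ge1/2-a-o(1)$.

When $u\ne b$, the agent ends in the image of $G$. Points of that image with mass below $2^{-2n}$ carry total mass at most $2^{-n}$, and every other point costs $1$. The expected cost at time $3$ is thus at least $1/2-a-o(1)$. The cost at time $1$ is $1/2+2a^2\ge1/2$.

A deviator who constantly plays the less likely first action pays $1/2-a$ at time $1$. Its final state is uniform, so it pays at most $2^{-n}$ in expectation at time $3$. It gains at least $1/2-o(1)$. ∎
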